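\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\ov}{\operatorname{ov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\rit}{\rho_{\mathrm{IT}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{On the suboptimality of k-means, and an optimal kernel,\\ for high-dimensional clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study partial recovery of a balanced mixture of $k$ spherical Gaussians from $m=\alpha p$ samples in dimension $p\to\infty$. Known bounds suggest that the NP-hard kernel k-means objective is nearly optimal, and that its semidefinite relaxation pays a price for tractability. We show that the order can be the reverse, by a factor polynomial in $k$. For smooth dot-product kernels, including the linear and exponential ones, and for $\alpha$ large in terms of $k$, the separation threshold of exact balanced kernel k-means is $k^{3/2}/\sqrt\alpha$ up to a factor $O(\log^2k)$. The threshold of the relaxation is exactly the spectral threshold $(k-1)/\sqrt\alpha$, for all $k$ and $\alpha$. A change of kernel removes the loss. We give an explicit one-parameter family of positive definite kernels with which kernel k-means succeeds arbitrarily close to the information-theoretic threshold, again for all $k$ and $\alpha$. The lower bound for k-means uses recent tools from spin glass theory.
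\end{abstract}

\section{Introduction}

A kernel method combines a simple learning rule with a freely chosen measure of similarity. In clustering the rule is usually k-means, or a convex relaxation of it. One would like to know whether such a method can find clusters whenever the data contain enough information, and how much the answer depends on the kernel.

Planted models make these questions precise. \citet{banks2018} consider $m=\alpha p$ points from a mixture of $k$ spherical Gaussians in $\R^p$, with separation $\rho$. They bound the \emph{information-theoretic threshold} $\rit$, above which some procedure beats random guessing. The location of this threshold has since been studied through replica formulas \citep{lesieur2016,miolane2017}. Principal component analysis works above the \emph{spectral threshold} $(k-1)/\sqrt\alpha$, and no efficient method is known to work below it.

\citet{couillet2016} analysed kernel spectral clustering in this regime, and \citet{vg2020} raised the question of optimality. For the exponential kernel they proved that kernel k-means succeeds when $\rho>2\sqrt{k\log k/\alpha}+2\log k$, and that its semidefinite program (SDP) succeeds when $\rho\gtrsim k\vee k/\sqrt\alpha$. They asked whether these procedures reach the two thresholds, and whether their kernel is more informative than the linear one.

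For the linear kernel, \citet{giraud2019} give partial recovery bounds for the SDP up to constants, and \citet{chen2021} find the cutoff for exact recovery. \citet{even2024} show that exact k-means is optimal up to constants when the aim is to label a constant fraction of the points correctly, uniformly in $k$. That aim requires $\rho\gtrsim\log k$, whereas $\rit\to0$ as $\alpha\to\infty$. The failure of Lloyd's algorithm found by \citet{lederman2026} concerns local rather than global optima. None of these results locates the partial recovery threshold of either procedure.

Our \textbf{main contributions} are as follows.

\noindent\textbf{(1)} With the usual kernels, \textbf{exact k-means is not optimal, even up to constants}. For large $\alpha$ its threshold is $k^{3/2}/\sqrt\alpha$, up to logarithms. For small $\rho$ it thus needs about $pk^3/\rho^2$ samples, where $pk^2/\rho^2$ suffice.

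\noindent\textbf{(2)} With a suitable kernel, \textbf{kernel k-means comes arbitrarily close to $\rit$}, for all $k$ and $\alpha$. Hence a nonlinear kernel can improve on the linear one by an unbounded factor, although linear k-means is the maximum likelihood estimator.

\noindent\textbf{(3)} The threshold of the \textbf{kernel SDP equals the spectral threshold}, for all $k$ and $\alpha$. For large $k$ and $\alpha$, the relaxation therefore succeeds in a wide range of separations where the exact optimum is uncorrelated with the truth.

\begin{center}
\renewcommand{\arraystretch}{1.6}
\small
\begin{tabular}{lcc}
\toprule
& \textbf{Exact kernel k-means} & \textbf{Kernel SDP}\\
\midrule
Earlier upper bound (exponential kernel) & $2\sqrt{k\log k/\alpha}+2\log k$ & $O(k\vee k/\sqrt\alpha)$\\
Threshold (smooth kernels) & $\tilde\Theta(k^{3/2})/\sqrt\alpha$ \ for $\alpha\ge\alpha_0(k)$ & $(k-1)/\sqrt\alpha$\\
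Infimum of thresholds over all kernels & $\rit$ & \\
\bottomrule
\end{tabular}
\end{center}

\section{Background and Setting}

\textbf{Notation:} Throughout, $n=k-1$. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, $J$ for the $m\times m$ matrix of ones, and $P=I-J/m$. The parameters $k\ge2$ and $\alpha,\rho>0$ are fixed while $m=\alpha p\to\infty$ through multiples of $k$. The symbols $O(\cdot)$ and $o(\cdot)$ in the proofs refer to this limit, in probability for random quantities. An event holds w.h.p.\ if its probability tends to one. The positive constants $c,C$ are absolute, $C_k$ depends only on $k$, and $c_1,C_1,c_2,\dots$ may depend on all fixed parameters.

\textbf{Setting:} Let $\nu_1,\dots,\nu_k\in\R^n$ be unit vectors with $\ip{\nu_s}{\nu_t}=-1/n$ for $s\ne t$. Let $\B$ be the set of labelings $\sigma:[m]\to[k]$ with clusters of equal size. For $\sigma\in\B$, let $N_\sigma\in\R^{m\times n}$ have rows $\nu_{\sigma(i)}$. Then $\Pi_\sigma=\frac nmN_\sigma N_\sigma^T$ is the orthogonal projection onto the vectors that are constant on clusters and sum to zero. It has rank $n$.

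The true labeling $\sigma_*$ is uniform on $\B$, and we abbreviate $N_*=N_{\sigma_*}$, $\Pi_*=\Pi_{\sigma_*}$. The data $x_1,\dots,x_m$ are the rows of
\[
X=S+G,\qquad S=\sqrt{\rho/p}\;N_*M^T,
\]
where $M\in\R^{p\times n}$ and $G\in\R^{m\times p}$ are independent standard Gaussian matrices. This is the model of \citet{banks2018} and \citet{vg2020}, whose centres are $\mu_s=M\nu_s$. Given $\sigma_*$, the columns of $X$ are independent with law $N(0,I+\theta\Pi_*)$, where $\theta=\alpha\rho/n$.

The overlap of $\sigma$ with the truth is
\[
\ov(\sigma)=\frac{\ip{\Pi_\sigma}{\Pi_*}}n=\frac1n\sum_{s,t}\Big(\frac km\,|\sigma^{-1}(s)\cap\sigma_*^{-1}(t)|-\frac1k\Big)^2\in[0,1].
\]
It tends to zero exactly when the misclassification rate tends to $1-1/k$. A procedure $\hat\sigma$, possibly randomized, \emph{succeeds} if $\liminf\E\ov(\hat\sigma)>0$. It \emph{fails} if $\E\ov(\hat\sigma)\to0$. We define $\rit$ as the infimum of the $\rho$ at which some procedure succeeds. One can always add noise, so success is possible at every $\rho>\rit$. Since $M^TM/p\to I$, we have, uniformly in $\sigma$,
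\begin{equation}\label{eq:signal}
\|\Pi_\sigma S\|_F^2=(1+o(1))\,\rho m\ov(\sigma).
\end{equation}

\textbf{Kernel k-means:} For a kernel $\kappa$, let $K_{ij}=\kappa(x_i,x_j)$. As in the two papers above, the optimization is over balanced labelings:
\begin{equation}\label{eq:km}
\max_{\sigma\in\B}\ \sum_{s=1}^k\sum_{i,j\in\sigma^{-1}(s)}K_{ij},\qquad\text{equivalently}\qquad\max_{\sigma\in\B}\ \ip K{\Pi_\sigma}.
\end{equation}
For the linear kernel the objective is $\En_X(\sigma)=\|\Pi_\sigma X\|_F^2$. The likelihood of $\sigma$, and hence its posterior probability, is proportional to $\exp\big(\frac\theta{2(1+\theta)}\En_X(\sigma)\big)$.

\textbf{Kernel SDP:} The balanced form of the relaxation of \citet{peng2007} is
\begin{equation}\label{eq:sdp}
\max_Y\ \ip KY\qquad\text{s.t.}\quad Y\succeq0,\quad Y\ge0,\quad Y\mathbf 1=\tfrac mk\mathbf 1,\quad\operatorname{diag}(Y)=\mathbf 1 .
\end{equation}
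We round a solution $\hat Y$ as follows. Choose $j$ uniformly, and put each point $i$ in the first cluster independently with probability $\hat Y_{ij}$. Add or remove the fewest points needed to reach size $m/k$. Then split the other points uniformly at random into $n$ equal clusters.

\textbf{Choice of kernel function:} We call a kernel \emph{smooth} if $\kappa(x,y)=f(\ip xy/p)$ for a fixed $f\in C^3(\R)$ with $f'(0)>0$. This covers the linear and exponential kernels. We also use the following family, where $L\ge1$ and $x(1)$ is the first coordinate of $x$:
\begin{equation}\label{eq:kernel}
\kappa_L(x,y)=\ip xy+L^5\exp\Big(-\frac{L^2(x(1)-y(1))^2}2\Big)-L^3\exp\Big(-\frac{(x(1)-y(1))^2}{2L^2}\Big).
\end{equation}
The difference of Gaussians has Fourier transform $\sqrt{2\pi}L^4(e^{-\xi^2/(2L^2)}-e^{-L^2\xi^2/2})\ge0$. Hence $\kappa_L$ is a positive definite kernel. For $L=1$ it is the linear kernel.

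\section{Our Results}

Let $\rho_{NP}(\kappa)$ and $\rho_P(\kappa)$ be the smallest values above which \eqref{eq:km} and \eqref{eq:sdp} always succeed. The questions of \citet{vg2020}, with the kernel left free, are
\[
\rho_{NP}(\kappa)\overset?=\rit,\qquad\rho_{NP}(\kappa)\overset?<\rho_{NP}(\text{linear}),\qquad\rho_P(\kappa)\overset?=\frac{k-1}{\sqrt\alpha}.
\]

\subsection{Optimality of kernel k-means}

\begin{theorem}[\textbf{Kernel k-means with a smooth kernel}]\label{thm:km}
There are absolute constants $c,C>0$, and for each $k\ge2$ a number $\alpha_0(k)$, such that the following holds for every $\alpha\ge\alpha_0(k)$ and every smooth kernel.
\begin{enumerate}
\item[(a)] If $\rho\le\dfrac{c\,k^{3/2}}{\sqrt\alpha\,\log^2k}$, then every maximizer of \eqref{eq:km} has overlap $o(1)$.
\item[(b)] If $\rho\ge\dfrac{C\,k^{3/2}}{\sqrt\alpha}$, then w.h.p.\ every maximizer has overlap at least a positive constant.
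\end{enumerate}
\end{theorem}

\textbf{Overview of the analysis:} The cause is overfitting. On pure noise, rotating the centres does not change the population objective. Each centre can therefore follow the fluctuations of its own $m/k$ points, which gains about $\sqrt{k/\alpha}$ per point. Following the signal gains only about $\rho/k$. The difficulty in (a) is to compare these effects at \emph{arbitrarily small} overlap, where any additive error in the value of the optimum would dominate. We never compute that value. Instead we bound its response to a random linear perturbation of the centres.

\begin{theorem}[\textbf{An optimal family of kernels}]\label{thm:opt}
Let $k\ge2$, $\alpha>0$ and $\rho_0>\rit$. Put
\[
\Lambda(\theta)=\frac n{2\alpha}\big(\theta-\log(1+\theta)\big),\quad\theta_0=\frac{\alpha\rho_0}n,\quad\gamma=\log k-\Lambda(\theta_0),\quad L=e^{2m(\gamma\vee0)/n}.
\]
For every $\rho>\rho_0$, w.h.p.\ every maximizer of \eqref{eq:km} with the kernel $\kappa_L$ has overlap at least a positive constant. Consequently $\inf_\kappa\rho_{NP}(\kappa)=\rit$, the infimum being over sequences of positive definite kernels.
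\end{theorem}

\textbf{Overview of the analysis:} The added terms force the centroids to agree in their first coordinate to exponential precision. Only a fraction $e^{-\gamma m}$ of the labelings meet this constraint, and they behave like a random subset. Maximizing over that subset has the effect of a positive temperature, so that entropy counts as well as likelihood. The randomness of such constraints is familiar from number partitioning \citep{borgs2001}. The use of random constraints to turn an optimizer into a counter appears in \citet{ermon2013}.

\subsection{Optimality of kernel SDP}

\begin{theorem}[\textbf{Exact threshold of kernel SDP}]\label{thm:sdp}
Let $k\ge2$ and $\alpha>0$, and let $\hat Y$ be any solution of \eqref{eq:sdp} for a smooth kernel.
\begin{enumerate}
\item[(a)] If $\rho>(k-1)/\sqrt\alpha$, then $\ip{\Pi_*}{\hat Y}\ge c_1m$ w.h.p., and the rounded solution succeeds.
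\item[(b)] If $\rho<(k-1)/\sqrt\alpha$, then $\ip{\Pi_*}{\hat Y}=o(m)$, and the rounded solution fails.
\end{enumerate}
\end{theorem}

\textbf{Overview of the analysis:} We adapt the feasible point that \citet{montanari2016} built for deformed Wigner matrices. Its off-diagonal entries can be made small, so the constraint $Y\ge0$ does not move the threshold.

Together, the three theorems show that for every smooth kernel $\kappa$ and $\alpha\ge\alpha_0(k)$,
\[
\inf_{\kappa'}\rho_{NP}(\kappa')=\rit\ \le\ \rho_P(\kappa)=\frac{k-1}{\sqrt\alpha}\ \le\ \frac{C\log^2k}{\sqrt k}\,\rho_{NP}(\kappa).
\]

\textbf{Remark 1:} The near-optimality shown by \citet{banks2018} and \citet{vg2020} holds as $k\to\infty$ with $\alpha$ fixed. Theorem~\ref{thm:km} shows that it does not hold uniformly in $\alpha$.

\textbf{Remark 2:} The parameter $L$ can be exponentially large, with $O(m)$ digits. Theorem~\ref{thm:opt} describes what the kernel k-means objective can achieve. It does not give an efficient algorithm.

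\section{Proofs}

Appendix~\ref{app:tools} states the results that we quote, and Appendix~\ref{app:proofs} proves all the lemmas. Two of them are used throughout. Let $K_0=PXX^TP/p$.

\begin{lemma}[\textbf{Linearization}]\label{lem:lin}
For a smooth kernel, $\|PKP-f'(0)K_0-c_fP\|=o(1)$, where $c_f=f(1)-f(0)-f'(0)$. In particular, every maximizer of \eqref{eq:km} maximizes $\En_X$ up to $o(m)$.
\end{lemma}

\begin{lemma}[\textbf{Monotonicity in the signal}]\label{lem:mono}
Fix $\sigma_*$ and a nonempty set $T\subseteq\B$. Then $\max_{\sigma\in T}\|\Pi_\sigma X\|_F$ has variance at most $1+\theta$, and its mean is nondecreasing in $\rho\ge0$. The same holds if a column of $X$ is deleted.
\end{lemma}

\subsection{Proof of Theorem \ref{thm:km}}

\textbf{Overview of the technical steps:}
\begin{itemize}
\item On pure noise, we reduce to centres that form a regular simplex.
\item We bound the response of the optimum to a random field acting on the centres.
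\item We deduce that the variance of $n$ coordinates can be inflated without changing the optimum.
\item We write the mixture as the average of inflated noise and an undetectable mixture.
\end{itemize}

\textbf{Notation:} We enlarge $\alpha_0(k)$ whenever needed. Let $v=m^{-1/2}\E\max_\sigma\|\Pi_\sigma G\|_F$. Each $\|\Pi_\sigma G\|_F$ is a $1$-Lipschitz function of $G$ with mean at most $\sqrt{np}$. Gaussian concentration gives
\begin{equation}\label{eq:null}
\max_\sigma\En_G(\sigma)=v^2m+o(m),\qquad v\le\sqrt{n/\alpha}+\sqrt{2\log k}\le2\sqrt{\log k}.
\end{equation}
With $g_i$ denoting the rows of $G$, we have
\begin{equation}\label{eq:dual}
\sqrt m\,\|\Pi_\sigma G\|_F=\max_{U\in\R^{p\times n},\ \|U\|_F^2=n}\ip G{N_\sigma U^T},\qquad\ip G{N_\sigma U^T}=\sum_i\ip{g_i}{U\nu_{\sigma(i)}}.
\end{equation}
The vectors $U\nu_s$ play the role of centres.

For $d\in\{p-n,p\}$ let $\mathcal O_d=\{O\in\R^{d\times n}:O^TO=I\}$. For $A,R\in\R^{n\times n}$ and $t\ge0$, define on $\B\times\mathcal O_d$ the field
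\[
H_{A,R,t}(\sigma,O)=\ip{G_d}{N_\sigma(OA)^T}+\ip Z{N_\sigma R^T}+t\sqrt m\,\ip WO,\qquad F_d(A,R,t)=\frac1m\E\max H_{A,R,t}.
\]
Here $G_d\in\R^{m\times d}$, $Z\in\R^{m\times n}$ and $W\in\R^{d\times n}$ are independent and standard Gaussian. The quantity $m^{-1}\max H_{A,R,0}$ concentrates for each $(A,R)$, and is $O(1)$-Lipschitz in $(A,R)$. By a net argument, pointwise asymptotic bounds on $F_d$ therefore bound this random quantity uniformly on compact sets.

For two configurations put $\Gamma=\frac nmN_{\sigma^1}^TN_{\sigma^2}$, $Q=(O^1)^TO^2$ and $q=\tr Q/n$. The covariance of the field is $m\,\mathcal C(\Gamma,Q)$, where
\[
\mathcal C(\Gamma,Q)=\tfrac1n\ip\Gamma{A^TQA+R^TR}+t^2\tr Q .
\]
It is invariant under permutations of $[m]$ and orthogonal maps of $\R^d$. Together these act transitively on $\B\times\mathcal O_d$.

There is a second symmetry. A permutation $\pi$ of $[k]$ defines an orthogonal matrix $T_\pi$ by $T_\pi\nu_s=\nu_{\pi(s)}$. The \emph{relabeling} $(\sigma,O)\mapsto(\pi\circ\sigma,OT_\pi^T)$ conjugates both $\Gamma$ and $Q$ by $T_\pi$. Only scalar matrices commute with every $T_\pi$.

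We add a small perturbation. Let $\bar Q=(\nu_s^TQ\nu_t)_{s,t\le k}$, and let $C_\vartheta$ be the countable family of polynomials in Proposition~\ref{prop:sync}. Let $g_\vartheta(O)$ be independent Gaussian fields with covariances $C_\vartheta(\bar Q)$; each is a linear form in tensor products of the vectors $O\nu_s$. Set $H^{\rm pert}=m^{1/3}\sum_\vartheta w_\vartheta g_\vartheta$. The weights $w_\vartheta>0$ do not depend on $m$, are invariant under permutations of $[k]$, and satisfy $\sum w_\vartheta^2\operatorname{Var}g_\vartheta\le1$. Define
\[
F_d^\beta(A,R,t)=\frac1{\beta m}\E\log\int\exp\big(\beta H_{A,R,t}+H^{\rm pert}\big),
\]
where the integral is against the uniform probability on $\B\times\mathcal O_d$. We write $\E_\beta$ for expectation over the Gaussian variables and over independent samples from the corresponding Gibbs measure.

The perturbation changes $F_d^\beta$ by at most $m^{-1/3}/\beta$. Moreover $|\B|\le k^m$, the field has Lipschitz constant of mean $O(m)$ in the variable $O$, and an $\epsilon$-ball in $\mathcal O_d$ has measure at least $(\epsilon/C_k)^{dn}$. Hence
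\begin{equation}\label{eq:zero}
\lim_{\beta\to\infty}\limsup_{m\to\infty}|F_d^\beta-F_d|=0 .
\end{equation}
Consider two parameter choices, with covariance functions $\mathcal C_0,\mathcal C_1$ and values $F_{(0)}^\beta,F_{(1)}^\beta$. By Proposition~\ref{prop:conc}, the free energy lies below its tangent. The Gaussian interpolation formula gives the slope, so
\begin{equation}\label{eq:tangent}
F_{(1)}^\beta\le F_{(0)}^\beta+\frac\beta2\,\E_\beta\big[(\mathcal C_1-\mathcal C_0)(I,I)-(\mathcal C_1-\mathcal C_0)(\Gamma,Q)\big],
\end{equation}
where $\E_\beta$ is taken at the choice $\mathcal C_0$.

\textbf{Outline of the proof:} The next lemma combines synchronization with the symmetry of the labels, an idea used for the Potts glass by \citet{bates2024}.

\begin{lemma}[\textbf{Scalar overlaps}]\label{lem:scalar}
Fix $\beta>0$ and $a,r\ge0$. At the parameters $(aI,rI,0)$, we have $\E_\beta\big[\|Q-qI\|+\max(-q,0)\big]\to0$.
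\end{lemma}

\begin{lemma}[\textbf{Symmetrization}]\label{lem:sym}
If $\|A\|_F^2=na^2$ and $\|R\|_F^2=nr^2$, then $F_d(A,R,0)\le F_d(aI,rI,0)+o(1)$.
\end{lemma}

For $z\in\R^n$ write $z(s)=\ip{\nu_s}z$ and $|z|_*=\max_s|z(s)|$. For standard Gaussian $z$, the number $e_k=\E\max_sz(s)$ satisfies $c\sqrt{\log k}\le e_k\le\sqrt{2\log k}$.

\begin{lemma}[\textbf{Uniform deviations}]\label{lem:chain}
If $\phi:\R^n\to\R$ is $1$-Lipschitz for $|\cdot|_*$, then
\[
\E\sup_{O\in\mathcal O_p}\frac1m\sum_i\big(\phi(O^Tg_i)-\E\phi(z)\big)\le C\sqrt{k\log k/\alpha}.
\]
\end{lemma}

\begin{lemma}[\textbf{Response to a random field}]\label{lem:resp}
Let $\chi=C(\log k)^{3/2}\sqrt{k/\alpha}$ with $C$ large enough. For $\alpha\ge\alpha_0(k)$ and every fixed $t\ge0$,
\[
F_p(I,0,t)\le F_p(I,0,0)+\tfrac12n\chi t^2+o(1).
\]
\end{lemma}

Now split $G=[Z,\,G']$, where $Z$ consists of the first $n$ columns.

\begin{lemma}[\textbf{Inflating $n$ coordinates}]\label{lem:infl}
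Let $\delta=n/(2\alpha\chi\sqrt{\log k})$, so that $\delta\ge c\sqrt{k/\alpha}/\log^2k$. For $\alpha\ge\alpha_0(k)$,
\[
\max_\sigma\big(\|\Pi_\sigma G'\|_F^2+(1+\delta)\|\Pi_\sigma Z\|_F^2\big)\le v^2m+o(m).
\]
\end{lemma}

\begin{lemma}[\textbf{A whitened mixture}]\label{lem:white}
Let $\alpha\ge\alpha_0(k)$, $\rho\le k^{3/2}/\sqrt\alpha$, $b=\sqrt{1-4\rho/n}$ and $S_0=\sqrt\rho\,N_*$. Then
\[
\max_\sigma\big(\|\Pi_\sigma G'\|_F^2+\|\Pi_\sigma(bZ+2S_0)\|_F^2\big)\le v^2m+o(m).
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:km}]
By Lemma~\ref{lem:lin}, it suffices to consider labelings $\hat\sigma$ that maximize $\En_X$ up to $o(m)$. Rotate $\R^p$ so that $M$ becomes $(M^TM)^{1/2}$ in its first $n$ rows and zero elsewhere. This preserves $\En_X$ and the law of $G$. After the rotation, $X=[Z+S_0,\,G']$ up to an error of Frobenius norm $o(\sqrt m)$, which changes $\En_X$ by $o(m)$.

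(a) The matrices $(2-b)Z$ and $bZ+2S_0$ have average $Z+S_0$ and half-difference $S_0-(1-b)Z$. Average the bounds of Lemmas~\ref{lem:infl} and~\ref{lem:white} and apply the parallelogram law. Uniformly in $\sigma$,
\begin{equation}\label{eq:key}
\En_X(\sigma)+\frac{1+\delta-(2-b)^2}2\,\|\Pi_\sigma Z\|_F^2+\big\|\Pi_\sigma\big(S_0-(1-b)Z\big)\big\|_F^2\le v^2m+o(m).
\end{equation}
Since $b\ge1-4\rho/n>0$, we have $(2-b)^2\le1+12\rho/n$. This is less than $1+\delta$ when the constant $c$ in the theorem is small enough. Lemma~\ref{lem:mono} gives $\En_X(\hat\sigma)\ge v^2m-o(m)$. At $\hat\sigma$, the other two terms on the left of \eqref{eq:key} are therefore $o(m)$. It follows that $\rho m\ov(\hat\sigma)=\|\Pi_{\hat\sigma}S_0\|_F^2=o(m)$.

(b) Write $U=OA$ in \eqref{eq:dual} and apply Lemma~\ref{lem:sym}. Then drop the balance constraint and apply Lemma~\ref{lem:chain} to $\phi(z)=\max_sz(s)$. This gives
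\[
v\le F_p(I,0,0)+o(1)\le e_k+C\sqrt{k\log k/\alpha}+o(1).
\]
For a lower bound on the optimum, assign each row of $Z+S_0$ to the nearest $\nu_s$. By symmetry, this labeling is balanced after $o(m)$ changes. With $y$ uniform on $[k]$, we get
\[
m^{-1/2}\max_\sigma\|\Pi_\sigma X\|_F\ge\E\phi(z+\sqrt\rho\,\nu_y)-o(1).
\]
We have $\E\nu_y=0$ and $\E\nu_y\nu_y^T=I/n$. Homogeneity of $\phi$ gives $\E[\phi(z)(\|z\|^2-n)]=\E\ip z{\nabla\phi(z)}=e_k$. So, for $\rho\le1$,
\[
\E\phi(z+\sqrt\rho\,\nu_y)=\E\big[\phi(z)e^{\sqrt\rho\,z(y)-\rho/2}\big]\ge e_k+\frac{\rho\,e_k}{2n}-C_k\rho^{3/2}.
\]
Take $\rho=Ck^{3/2}/\sqrt\alpha$ with $C$ large, and then $\alpha_0(k)$ large. The normalized optimum then exceeds $v$ by a positive constant. By Lemma~\ref{lem:mono} this persists for all larger $\rho$. The triangle inequality and \eqref{eq:null} give $\|\Pi_{\hat\sigma}S\|_F\ge c_1\sqrt m$ w.h.p., and \eqref{eq:signal} concludes the proof.
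\end{proof}

\subsection{Proof of Theorem \ref{thm:opt}}

\textbf{Overview of the technical steps:}
\begin{itemize}
\item Above $\rit$, the posterior has more entropy than a first moment count on noise allows.
\item Some labeling of high objective therefore survives the constraint imposed by $\kappa_L$.
\item No surviving labeling reaches that objective by fitting noise alone.
\end{itemize}

\textbf{Notation:} Let $h$ be the first column of $X$, and let $X^-=S^-+G^-$ consist of the others. We write $\Ent$ for Shannon entropy. For a partition $\A$ of $[k]$ into $|\A|$ blocks, $\sigma^\A$ is the labeling obtained by merging the labels in each block. We use the Chernoff bound
\begin{equation}\label{eq:chernoff}
\Pr\big(\|\Pi_\sigma G\|_F^2\ge(1+\theta')np\big)\le e^{-m\Lambda(\theta')},\qquad\theta'>0 .
\end{equation}

\textbf{Outline of the proof:}

\begin{lemma}[\textbf{Entropy surplus}]\label{lem:ent}
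If $\rho_0>\rit$, there is $c_1>0$ such that, for large $m$ and all $\theta\ge\theta_0$, we have $\Ent(\sigma_*\mid X^-)\ge m(\log k-\Lambda(\theta)+c_1)$.
\end{lemma}

\begin{lemma}[\textbf{Merged labels}]\label{lem:merge}
For every $\A$, the posterior probability given $X^-$ of the set $\{\tau:\tau^\A=\sigma_*^\A\}$ is at most $\exp\big(-\frac{|\A|-1}n\Ent(\sigma_*\mid X^-)+o(m)\big)$.
\end{lemma}

\begin{lemma}[\textbf{Balancing one coordinate}]\label{lem:bal}
Let $\eta=\eta_m\in(0,1]$ and let $\lambda$ be a probability measure on $\B$ with
\begin{equation}\label{eq:coll}
\lambda^{\otimes2}\{(\sigma,\tau):\sigma^\A=\tau^\A\}\le\eta^{|\A|-1}\qquad\text{for all }\A .
\end{equation}
Suppose that the labelings in its support all agree on a set $\mathcal R$, on which each label occurs at least $c_2m$ times. If $h\sim N(0,I_m)$, then w.h.p.\ some $\sigma'\in\B$ satisfies $\|\Pi_{\sigma'}h\|\le\eta$ and agrees outside $\mathcal R$ with a labeling in the support. The convergence is uniform in $\lambda$.
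\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:opt}]
Fix $\theta>\theta_0$. Suppose first that $\gamma\le0$, so that the kernel is linear. For $\theta_0<\theta_1<\theta$, a union bound with \eqref{eq:chernoff} gives $\max_\sigma\En_G(\sigma)\le(1+\theta_1)np$ w.h.p. On the other hand, $\En_X(\sigma_*)=(1+\theta+o(1))np$. The triangle inequality and \eqref{eq:signal} finish this case.

Now let $\gamma>0$ and $\eta=L^{-1/2}=e^{-m\gamma/n}$. We may assume that $h$ is standard Gaussian and independent of everything else. Indeed, the likelihood ratio of the true law to this one is $(1+\theta)^{-n/2}\exp\big(\frac\theta{2(1+\theta)}\|\Pi_*h\|^2\big)$. Its distribution does not depend on $m$, so events of high probability transfer.

W.h.p.\ $m^{-3}\le|h_i-h_j|\le m$ for all $i\ne j$. The narrow Gaussian in \eqref{eq:kernel} is then exponentially small off the diagonal. The wide one contributes $-L^3+\frac L2(h_i-h_j)^2+O(m^4/L)$. Since $\Pi_\sigma\mathbf 1=0$ and $\tr\Pi_\sigma=n$, we get, uniformly in $\sigma$,
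\begin{equation}\label{eq:pen}
\ip K{\Pi_\sigma}=\En_{X^-}(\sigma)-(L-1)\|\Pi_\sigma h\|^2+nL^5+o(1).
\end{equation}

Choose $\theta_2\in(\theta_0,\theta]$ with $\Lambda(\theta_2)\le\Lambda(\theta_0)+c_1/2$. We claim that
\begin{equation}\label{eq:survive}
\max\{\En_{X^-}(\sigma):\sigma\in\B,\ \|\Pi_\sigma h\|\le\eta\}\ge(1+\theta_2-o(1))np .
\end{equation}
By Lemma~\ref{lem:mono}, applied given $(h,\sigma_*)$, it suffices to prove this when the signal strength is $\theta_2$. In that case Lemma~\ref{lem:ent} gives $\Ent(\sigma_*\mid X^-)\ge m(\gamma+c_1/2)$.

Fix $\epsilon\in(0,1)$ with $\epsilon\log k<c_1/(4n)$, and let $\mathcal R$ consist of the first $\lfloor\epsilon m\rfloor$ indices. Call $\sigma$ \emph{typical} if it meets three conditions:
\begin{itemize}
\item $\En_{X^-}(\sigma)\ge(1+\theta_2-\epsilon)np$;
\item each label occurs at least $\epsilon m/(2k)$ times on $\mathcal R$;
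\item for $|\A|\ge2$, the set $\{\tau:\tau^\A=\sigma^\A\}$ has posterior probability at most $e^{-c_1m/(4n)}\eta^{|\A|-1}$.
\end{itemize}
By Lemma~\ref{lem:merge} and the law of large numbers, $\sigma_*$ is typical w.h.p. Hence w.h.p.\ the typical labelings have posterior mass at least $1/2$. Those with the most likely restriction to $\mathcal R$ then have mass at least $k^{-\epsilon m}/2$. The posterior conditioned on them satisfies \eqref{eq:coll}, and is independent of $h$. So Lemma~\ref{lem:bal} applies. Changing $\epsilon m$ labels changes $\|\Pi_\sigma X^-\|_F=\sqrt{n/m}\,\|N_\sigma^TX^-\|_F$ by at most $2\sqrt{n\epsilon}\,\|X^-\|$. As $\|X^-\|\le C_1\sqrt m$ w.h.p.\ and $\epsilon$ is arbitrary, \eqref{eq:survive} follows.

Let $\hat\sigma$ be a maximizer. The labelings in \eqref{eq:survive} pay a penalty of at most $1$ in \eqref{eq:pen}, and $\En_{X^-}\le n\|X^-\|^2$. Therefore, w.h.p.,
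\[
\En_{X^-}(\hat\sigma)\ge(1+\theta_2-o(1))np\qquad\text{and}\qquad\|\Pi_{\hat\sigma}h\|\le m\eta .
\]
Fix $\theta_1\in(\theta_0,\theta_2)$. The expected number of $\sigma$ with $\|\Pi_\sigma h\|\le m\eta$ and $\|\Pi_\sigma G^-\|_F^2\ge(1+\theta_1)np$ is at most
\[
k^m(m\eta)^ne^{-m\Lambda(\theta_1)}=m^ne^{-m(\Lambda(\theta_1)-\Lambda(\theta_0))}\to0 .
\]
Thus $\|\Pi_{\hat\sigma}S^-\|_F\ge(\sqrt{1+\theta_2}-\sqrt{1+\theta_1}-o(1))\sqrt{np}$, and \eqref{eq:signal} concludes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sdp}}

\textbf{Overview of the technical steps:} We show that the value of the SDP always reaches the edge of the spectrum, and that it exceeds the edge as soon as there is an outlying eigenvalue.

\textbf{Notation:} Put $\bar Y=\frac kn(Y-J/k)$ and $\lambda_+=(1+\sqrt\alpha)^2$. The constraints become
\[
\bar Y\succeq0,\qquad\bar Y\mathbf 1=0,\qquad\bar Y_{ii}=1,\qquad\bar Y_{ij}\ge-1/n .
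\]
Since $\tr\bar Y=m$, Lemma~\ref{lem:lin} shows that a solution maximizes $\ip{K_0}{\bar Y}$ up to $o(m)$.

\textbf{Outline of the proof:}

\begin{lemma}[\textbf{A feasible point}]\label{lem:feas}
Fix $\epsilon$ with $\epsilon^2\le1/(2n)$. W.h.p., for every $u\perp\mathbf 1$ with $\|u\|_\infty\le\epsilon$ there is a feasible $\bar Y$ with
\[
\ip{K_0}{\bar Y}\ge\lambda_+m+u^T(K_0-\lambda_+I)u-2\lambda_+\epsilon^4m-o(m).
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:sdp}]
(a) Here $\theta>\sqrt\alpha$. By Proposition~\ref{prop:rmt}, the top eigenvalue of $K_0$ has a limit above $\lambda_+$. Let $w$ be a top eigenvector with $\|w\|^2=m$, and let $\mathcal V$ be the span of the indicators of the true clusters. The component of $w$ in $\mathcal V$ has entries at most $\sqrt k$ in absolute value. Its component in $\mathcal V^\perp$ has a uniformly random direction, by rotation invariance. So $\sum_iw_i^4\le C_km$ w.h.p.

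Clip the entries of $w$ at $\pm B$ and apply $P$. The result $w'$ satisfies $\|w'\|_\infty\le2B$ and $\|w-w'\|^2\le C_km/B^2$. For a large fixed $B$, we get $w'^T(K_0-\lambda_+I)w'\ge c_2m$. Apply Lemma~\ref{lem:feas} to $u=\epsilon w'/(2B)$ with $\epsilon$ small. It shows that the optimal value is at least $(\lambda_++c_3)m$.

On the other hand, $\|G\|^2/p\to\lambda_+$ and $SS^T/p\preceq(\theta+o(1))\Pi_*$. Every feasible point therefore satisfies
\[
\ip{K_0}{\bar Y}^{1/2}=\frac{\|\bar Y^{1/2}X\|_F}{\sqrt p}\le\sqrt{(\lambda_++o(1))m}+\sqrt{(\theta+o(1))\ip{\Pi_*}{\bar Y}} .
\]
So a solution has $\ip{\Pi_*}{\hat Y}=\frac nk\ip{\Pi_*}{\bar Y}\ge c_1m$.

(b) Choose $\theta<\theta'<\sqrt\alpha$, and let $\Omega=(I+\theta'\Pi_*)^{1/2}(I+\theta\Pi_*)^{-1/2}$. Then $\Omega K_0\Omega$ has the law of $K_0$ at strength $\theta'$. Proposition~\ref{prop:rmt} gives
\[
K_0\preceq(\lambda_++o(1))\,\Omega^{-2}=(\lambda_++o(1))\Big(I-\frac{\theta'-\theta}{1+\theta'}\Pi_*\Big).
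\]
By Lemma~\ref{lem:feas} with $u=0$ and $\epsilon=0$, the optimal value is at least $\lambda_+m-o(m)$. Hence a solution has $\ip{\Pi_*}{\bar Y}=o(m)$.

It remains to analyse the rounding. Given $j$, the fraction of true cluster $t$ placed in the first cluster is $\pi_t+o(1)$, where $\pi_t=\frac km\sum_{\sigma_*(i)=t}\hat Y_{ij}$. Each other cluster receives a fraction $(1-\pi_t)/n+o(1)$. The overlap is thus $\frac k{n^2}\sum_t(\pi_t-1/k)^2+o(1)$. Its average over $j$ is $\|\Pi_*\bar Y\|_F^2/m^2+o(1)$. Both claims now follow from
\[
\tfrac1n\ip{\Pi_*}{\bar Y}^2\le\|\Pi_*\bar Y\|_F^2\le m\ip{\Pi_*}{\bar Y}.\qedhere
\]
\end{proof}

\section{Discussion}

A relaxation is usually judged by how well it approximates the original objective. Near the threshold of Gaussian clustering, that criterion is misleading. The exact k-means optimum is determined by the noise until $\rho$ is about $k^{3/2}/\sqrt\alpha$, while the relaxation finds the signal at $(k-1)/\sqrt\alpha$. Smooth kernels change neither threshold. The kernel k-means objective itself loses no information, since the kernels $\kappa_L$ approach $\rit$.

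Several questions remain. Theorem~\ref{thm:km} leaves a factor $\log^2k$, and it does not cover moderate $\alpha$. Its proof uses the symmetry of balanced labelings, so k-means with free cluster sizes needs a further argument. Finally, we do not know whether a well-conditioned kernel can approach $\rit$.

\begin{thebibliography}{99}\small
\bibitem[Baik and Silverstein(2006)]{baik2006} J.~Baik and J.~W. Silverstein. Eigenvalues of large sample covariance matrices of spiked population models. \emph{J. Multivariate Anal.} 97, 2006.
\bibitem[Banks et al.(2018)]{banks2018} J.~Banks, C.~Moore, R.~Vershynin, N.~Verzelen and J.~Xu. Information-theoretic bounds and phase transitions in clustering, sparse PCA, and submatrix localization. \emph{IEEE Trans. Inform. Theory} 64, 2018.
\bibitem[Bates and Sohn(2024)]{bates2024} E.~Bates and Y.~Sohn. Parisi formula for balanced Potts spin glass. \emph{Comm. Math. Phys.} 405, 2024.
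\bibitem[Borgs et al.(2001)]{borgs2001} C.~Borgs, J.~Chayes and B.~Pittel. Phase transition and finite-size scaling for the integer partitioning problem. \emph{Random Structures Algorithms} 19, 2001.
\bibitem[Boursier et al.(2026)]{boursier2026} J.~Boursier, H.-B. Chen, F.-H. Ho, V.~Issa and J.-C. Mourrat. Free energy of non-convex vector spin glasses. arXiv:2610.18744, version of December 24, 2026.
\bibitem[Chen and Yang(2021)]{chen2021} X.~Chen and Y.~Yang. Cutoff for exact recovery of Gaussian mixture models. \emph{IEEE Trans. Inform. Theory} 67, 2021.
\bibitem[Couillet and Benaych-Georges(2016)]{couillet2016} R.~Couillet and F.~Benaych-Georges. Kernel spectral clustering of large dimensional data. \emph{Electron. J. Stat.} 10, 2016.
\bibitem[Diakonikolas et al.(2017)]{dks2017} I.~Diakonikolas, D.~Kane and A.~Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. \emph{FOCS}, 2017.
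\bibitem[El Karoui(2010)]{elkaroui2010} N.~El Karoui. The spectrum of kernel random matrices. \emph{Ann. Statist.} 38, 2010.
\bibitem[Ermon et al.(2013)]{ermon2013} S.~Ermon, C.~Gomes, A.~Sabharwal and B.~Selman. Taming the curse of dimensionality: discrete integration by hashing and optimization. \emph{ICML}, 2013.
\bibitem[Even et al.(2024)]{even2024} B.~Even, C.~Giraud and N.~Verzelen. Computation-information gap in high-dimensional clustering. arXiv:2402.18378, 2024.
\bibitem[Giraud and Verzelen(2019)]{giraud2019} C.~Giraud and N.~Verzelen. Partial recovery bounds for clustering with the relaxed K-means. \emph{Math. Stat. Learn.} 1, 2019.
\bibitem[Lederman et al.(2026)]{lederman2026} R.~R. Lederman, D.~Silva-S\'anchez, Z.~Chen, G.~Mordant, A.~Balanov and T.~Bendory. The catastrophic failure of the k-means algorithm in high dimensions, and how Hartigan's algorithm avoids it. arXiv:2602.09936, 2026.
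\bibitem[Lesieur et al.(2016)]{lesieur2016} T.~Lesieur, C.~De Bacco, J.~Banks, F.~Krzakala, C.~Moore and L.~Zdeborov\'a. Phase transitions and optimal algorithms in high-dimensional Gaussian mixture clustering. \emph{Allerton}, 2016.
\bibitem[Miolane(2017)]{miolane2017} L.~Miolane. Fundamental limits of low-rank matrix estimation: the non-symmetric case. arXiv:1702.00473, 2017.
\bibitem[Montanari and Sen(2016)]{montanari2016} A.~Montanari and S.~Sen. Semidefinite programs on sparse random graphs and their application to community detection. \emph{STOC}, 2016.
\bibitem[Panchenko(2018a)]{panchenko2018a} D.~Panchenko. Free energy in the Potts spin glass. \emph{Ann. Probab.} 46, 2018.
\bibitem[Panchenko(2018b)]{panchenko2018b} D.~Panchenko. Free energy in the mixed $p$-spin models with vector spins. \emph{Ann. Probab.} 46, 2018.
\bibitem[Peng and Wei(2007)]{peng2007} J.~Peng and Y.~Wei. Approximating k-means-type clustering via semidefinite programming. \emph{SIAM J. Optim.} 18, 2007.
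\bibitem[Vankadara and Ghoshdastidar(2019)]{vg2020} L.~C. Vankadara and D.~Ghoshdastidar. On the optimality of kernels for high-dimensional clustering. arXiv:1912.00458, 2019.
\bibitem[Vershynin(2018)]{vershynin2018} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\end{thebibliography}

\appendix

\section{Useful results}\label{app:tools}

We use Gaussian concentration, Dudley's inequality and the VC uniform law of large numbers as in \citet{vershynin2018}. We also use the Gaussian Poincar\'e and hypercontractive inequalities, and the following three results.

\begin{proposition}[\textbf{Concavity in the covariance}; \citealp{boursier2026}]\label{prop:conc}
Let $\mu$ be a compactly supported probability measure on $\R^D$, and let $g_\Sigma\sim N(0,\Sigma)$. Then
\[
\Sigma\longmapsto\inf_{\varphi}\Big\{\E\log\int e^{\ip{g_\Sigma}x+\varphi(x)}\,d\mu(x)-\int\varphi\,d\mu\Big\}
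\]
is concave on positive semidefinite matrices. The infimum is over bounded measurable $\varphi$.
\end{proposition}

This is the first assertion of their Theorem~1.1, for constant paths. Their variance correction is absorbed into $\varphi$ and contributes a term linear in $\Sigma$.

We apply it as follows. Let $H_0,H_1$ be independent centred Gaussian fields on $\B\times\mathcal O_d$ whose covariances are invariant under the transitive action. Suppose first that both are finite combinations of continuous functions, and let $\mu$ be the joint law of those functions at a uniform point. The averaged Gibbs measure of $\sqrt{1-u}H_0+\sqrt uH_1$ is invariant, hence uniform. By Jensen's inequality the infimum is then attained at $\varphi=0$. So $u\mapsto\E\log\int\exp(\sqrt{1-u}H_0+\sqrt uH_1)$ is concave on $[0,1]$. Truncating the series $H^{\rm pert}$ changes this function by at most half the omitted variance. Concavity therefore holds for all the fields that we use.

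\begin{proposition}[\textbf{Synchronization}; \citealp{panchenko2018a}; \citealp[Section~5]{panchenko2018b}]\label{prop:sync}
For $\vartheta=(j,\lambda^1,\dots,\lambda^r)$, with $j,r\ge1$ and rational $\lambda^i\in[-1,1]^k$, let $C_\vartheta(R)=\prod_{i\le r}\ip{R^{\circ j}\lambda^i}{\lambda^i}$, where $R^{\circ j}$ is the entrywise power. Let $(R_{ab})_{a,b\ge1}$ be a bounded, jointly exchangeable, positive semidefinite array of $k\times k$ blocks with deterministic diagonal blocks. Suppose that for all $\vartheta$, all $l\ge2$ and all bounded continuous functions $f$ of $(R_{ab})_{a,b\le l}$,
\begin{equation}\label{eq:gg}
\E[fC_\vartheta(R_{1,l+1})]=\frac1l\E[f]\,\E[C_\vartheta(R_{12})]+\frac1l\sum_{a=2}^l\E[fC_\vartheta(R_{1a})].
\end{equation}
Then $R_{12}=\Phi(\tr R_{12})$ almost surely, for a deterministic function $\Phi$ with values in the symmetric positive semidefinite matrices.
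\end{proposition}

\begin{proposition}[\textbf{Random matrices}]\label{prop:rmt}
(i) \citep{baik2006} The largest eigenvalue of $K_0$ tends to $\lambda_+$ if $\theta\le\sqrt\alpha$, and to $(1+\theta)(1+\alpha/\theta)>\lambda_+$ otherwise.
(ii) \citep[Theorem~2.1]{elkaroui2010} The matrix $(\ip{g_i}{g_j}^2/p^2)_{i,j}$ equals $I+J/p+o(1)$ in operator norm.
\end{proposition}

\section{Proofs of lemmas}\label{app:proofs}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:lin}}]
Let $t_{ij}=\ip{x_i}{x_j}/p$. Uniformly over $i\ne j$, we have $t_{ij}=O(\sqrt{\log p/p})$ and $t_{ij}=\ip{g_i}{g_j}/p+O(\sqrt{\log p}/p)$. Hence
\[
K_{ij}=f(0)+f'(0)t_{ij}+\tfrac12f''(0)\ip{g_i}{g_j}^2/p^2+O\big((\log p/p)^{3/2}\big).
\]
The matrix of remainders has Frobenius norm $o(1)$. On the diagonal, $K_{ii}=f(0)+f'(0)t_{ii}+c_f+o(1)$ uniformly. Now use Proposition~\ref{prop:rmt}(ii) and $PJ=0$. The last claim holds because $\Pi_\sigma=P\Pi_\sigma P$ has trace $n$.
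\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:mono}}]
In law, $X=(I+\theta\Pi_*)^{1/2}G$. The maximum is thus a $\sqrt{1+\theta}$-Lipschitz function of a standard Gaussian matrix, which bounds its variance. Its mean is a convex function of $\sqrt\rho$. That function is even, because $M$ and $-M$ have the same law.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:scalar}}]
Fix $\vartheta$ and put $s=m^{1/3}$. Let $\Psi(w)$ be the logarithm of the partition function as a function of the single weight $w=w_\vartheta$, and let $\psi=\E\Psi$. Integration by parts gives $0\le\psi'(w)\le C_1ws^2$. By Proposition~\ref{prop:conc}, $\psi$ is concave in $w^2$. Hence $\psi''(w)\le\psi'(w)/w\le C_1s^2$.

Now $\psi''/s^2$ is the expected variance of $g_\vartheta$ under the Gibbs measure, so that variance is $O(1)$. The Gibbs mean of $g_\vartheta$ is $\Psi'/s$. The function $\Psi$ is convex, and its standard deviation is $O(\sqrt m)$. Bounding $\Psi'$ by difference quotients with step $y=m^{1/4}/s$ gives
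\[
\E|\Psi'(w)-\psi'(w)|\le\psi'(w+y)-\psi'(w-y)+O(\sqrt m/y)=O(sm^{1/4}).
\]
Thus $\E_\beta|g_\vartheta-\E_\beta g_\vartheta|=O(m^{1/4})$. For a bounded function $f$ of the overlaps of $l$ samples, it follows that $\E_\beta[fg_\vartheta(O^1)]-\E_\beta f\,\E_\beta g_\vartheta=O(m^{1/4})$. Integrate both terms by parts and divide by $lws$. This gives \eqref{eq:gg} for the array of matrices $\bar Q$, with error $O(m^{-1/12})$.

Pass to any subsequential limit in law. By Proposition~\ref{prop:sync}, $Q$ is positive semidefinite and is a deterministic function of its trace. The covariance of the perturbed field is invariant under relabeling, so $T_\pi QT_\pi^T$ has the same law as $Q$. It is therefore the same function of the same trace, and so equals $Q$. Hence $Q=qI$ with $q\ge0$. Bounded convergence completes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:sym}}]
Apply \eqref{eq:tangent} at $(aI,rI,0)$. The two fields have equal variances, so
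\[
F_d^\beta(A,R,0)-F_d^\beta(aI,rI,0)\le-\frac\beta{2n}\E_\beta\ip\Gamma{A^TQA-a^2Q+R^TR-r^2I}.
\]
By Lemma~\ref{lem:scalar}, the expectation equals
\[
\ip{\E_\beta[q\Gamma]}{A^TA-a^2I}+\ip{\E_\beta\Gamma}{R^TR-r^2I}+o(1).
\]
By invariance under relabeling, $\E_\beta[q\Gamma]$ and $\E_\beta\Gamma$ are scalar matrices. They are paired with matrices of trace zero, so both terms vanish. Let $m\to\infty$, then $\beta\to\infty$, and use \eqref{eq:zero}.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:chain}}]
The formula $\|U\|_\circ=\max_s\|U\nu_s\|$ defines a norm on $\R^{p\times n}$ whose unit ball contains $\mathcal O_p$. The covering numbers of $\mathcal O_p$ are therefore at most $(C/\epsilon)^{pn}$. The variable $\phi(O^Tg_i)-\phi(O'^Tg_i)$ is centred, and is bounded in absolute value by $\max_s|\ip{(O-O')\nu_s}{g_i}|$. Its sub-Gaussian norm is thus at most $C\sqrt{\log k}\,\|O-O'\|_\circ$. Dudley's inequality gives the bound $C\sqrt{pn\log k/m}$.
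\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:resp}}]
We work at the parameters $(I,0,0)$. Put $z_i=O^Tg_i$, so that $H(\sigma,O)=\sum_iz_i(\sigma(i))$. By \eqref{eq:tangent},
\[
F_p^\beta(I,0,t)\le F_p^\beta(I,0,0)+\tfrac12nt^2\,\beta\,\E_\beta[1-q].
\]
In view of \eqref{eq:zero}, it suffices to prove
\begin{equation}\label{eq:chi}
\limsup_{\beta\to\infty}\limsup_{m\to\infty}\beta\,\E_\beta[1-q]\le\chi .
\end{equation}

\emph{Step 1: test functions.} Define the margin $D_s(z)=z(s)-\max_{s'\ne s}z(s')$. Adding $u\nu_s$ to $z$ increases $z(s)$ by $u$ and $D_s$ by $uk/n$. Fix a smooth $\omega:\R\to[0,1]$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Let $\eta=c/\sqrt{\log k}$ with $c$ small, and set
\[
\omega_s(z)=\omega\big(D_s(z)/\eta\big)\big(1-\omega(\eta z(s))\big),\qquad\psi_s(z)=z(s)\,\omega_s(z)-\partial_{\nu_s}\omega_s(z),\qquad\psi=\sum_s\psi_s .
\]
The functions $\omega_s$ have disjoint supports, on which $D_s\ge\eta$ and $0\le z(s)\le2/\eta$. Each $\psi_s$ is a smooth function of $(z(s),D_s)$. It follows that $|\psi|\le C/\eta$ and that $\psi$ is $C\eta^{-2}$-Lipschitz for $|\cdot|_*$. Integration by parts shows that $\psi$ has Gaussian mean zero. By Lemma~\ref{lem:chain},
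\begin{equation}\label{eq:psi}
\E\sup_O\frac1m\sum_i\psi(z_i)\le C(\log k)^{3/2}\sqrt{k/\alpha}.
\end{equation}

We have $\omega_s=1$ on the polyhedron $U_s=\{D_s\ge2\eta,\ z(s)\le1/\eta\}$. The set $\{D_s\ge2\eta\}$ is the translate of $\{D_s\ge0\}$ by $u\nu_s$, where $u=2\eta n/k$. The total Gaussian measure of these $k$ sets is therefore
\[
\E\exp\big(-u\max_sz(s)-u^2/2\big)\ge\exp(-ue_k-u^2/2).
\]
Also $\Pr(\max_sz(s)>1/\eta)\le\eta e_k$. For small $c$, the union of the $U_s$ thus has measure at least $1/2$.

\emph{Step 2: points of large margin are assigned to their nearest centre.} For $s\ne s'$, the polyhedron
\[
V_{ss'}=\{z(s)>z(s')-\eta/2,\ \ z(s)>z(s'')\text{ for all }s''\ne s,s'\}
\]
has Gaussian measure strictly greater than $1/k$. Intersections of $k$ half-spaces of $\R^p$ have VC dimension at most $C_kp$. W.h.p., their empirical and Gaussian measures therefore differ by at most $C_k/\sqrt\alpha$. For $\alpha\ge\alpha_0(k)$, the following two statements then hold for every $O$. At least $m/3$ of the $z_i$ lie in $\bigcup_sU_s$, and more than $m/k$ of them lie in each $V_{ss'}$.

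Fix $O$. By duality for the transportation problem, there are offsets $o_s$ and a balanced labeling $\tau$ such that $\tau(i)$ maximizes $z_i(s)+o_s$ for every $i$. Suppose that $o_s$ is the largest offset and $o_s-o_{s'}\ge\eta/2$. Then $\tau$ gives label $s$ to every point of $V_{ss'}$, which contradicts balance. So any two offsets differ by less than $\eta/2$.

Call $i$ \emph{misplaced} by $\sigma$ if $D_s(z_i)\ge\eta$ for some $s\ne\sigma(i)$. For $\sigma\in\B$,
\[
H(\tau,O)-H(\sigma,O)=\sum_i\Big[\max_s(z_i(s)+o_s)-z_i(\sigma(i))-o_{\sigma(i)}\Big]\ge\frac\eta2\,\#\{\text{misplaced }i\}.
\]
The perturbation does not depend on $\sigma$. So under the Gibbs measure given $O$, the left side exceeds $2m\log k/\beta$ with probability at most $k^{-m}$. With probability tending to one, the fraction of misplaced points is thus at most $4\log k/(\beta\eta)$. For large $\beta$, this gives
\begin{equation}\label{eq:deep}
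\frac1m\sum_i\omega_{\sigma(i)}(z_i)\ge\frac14,\qquad\frac1m\sum_i\psi_{\sigma(i)}(z_i)\le\frac1m\sum_i\psi(z_i)+\frac{C_k}\beta .
\end{equation}

\emph{Step 3: integration by parts.} For fixed $(\sigma,O)$, integrate by parts in $g_i$ along the unit vector $O\nu_{\sigma(i)}$. The gradient of $H(\sigma,O)$ in $g_i$ is this same vector. Differentiating the Gibbs density gives the exact identity
\[
\E_\beta\Big[\frac1m\sum_i\psi_{\sigma(i)}(z_i)\Big]=\beta\,\E_\beta\Big[\frac1m\sum_i\omega_{\sigma^1(i)}(z_i^1)\big(1-\nu_{\sigma^1(i)}^TQ\,\nu_{\sigma^2(i)}\big)\Big],
\]
where $z_i^1=(O^1)^Tg_i$. The last factor is at least $1-|q|-\|Q-qI\|$, and $|q|\le1$. By Lemma~\ref{lem:scalar} and \eqref{eq:deep}, the right side is at least $\frac\beta4\E_\beta[1-q]-o(1)$. By \eqref{eq:psi} and \eqref{eq:deep}, the left side is at most $C(\log k)^{3/2}\sqrt{k/\alpha}+C_k/\beta+o(1)$. This proves \eqref{eq:chi}.
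\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:infl}}]
Let $a,r\ge0$ with $a^2+r^2=1$. In the definition of $F_p(I,0,t)$, rotate $\R^p$ so that $W$ equals $(W^TW)^{1/2}=\sqrt p\,(I+o(1))$ in its first $n$ rows and zero elsewhere. Restrict the maximum to matrices $O$ whose first $n$ rows equal $rI$. Their other rows form $aO'$ with $O'\in\mathcal O_{p-n}$. Lemma~\ref{lem:resp} and \eqref{eq:dual} give
\[
F_{p-n}(aI,rI,0)+\frac{tnr}{\sqrt\alpha}\le F_p(I,0,t)+o(1)\le v+\frac{n\chi t^2}2+o(1).
\]
The choice $t=r/(\chi\sqrt\alpha)$ yields
\begin{equation}\label{eq:cost}
F_{p-n}(aI,rI,0)\le v-\frac{nr^2}{2\alpha\chi}+o(1).
\end{equation}

Next apply \eqref{eq:dual} to the matrix $[\sqrt{1+\delta}\,Z,\,G']$. With $d=p-n$,
\[
\sqrt m\,\big(\|\Pi_\sigma G'\|_F^2+(1+\delta)\|\Pi_\sigma Z\|_F^2\big)^{1/2}=\max\Big\{H_{A,R,0}(\sigma,O):O\in\mathcal O_d,\ \|A\|_F^2+\frac{\|R\|_F^2}{1+\delta}=n\Big\}.
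\]
For such a pair $(A,R)$, write $\|A\|_F^2=n\lambda^2a^2$ and $\|R\|_F^2=n\lambda^2r^2$ with $a^2+r^2=1$. The constraint gives $1\le\lambda^2\le1+\delta r^2$. By Lemma~\ref{lem:sym} and \eqref{eq:cost},
\[
F_d(A,R,0)\le\lambda\Big(v-\frac{nr^2}{2\alpha\chi}\Big)+o(1)\le v+\frac{r^2}2\Big(\delta v-\frac n{\alpha\chi}\Big)+o(1)\le v+o(1).
\]
The last step uses $v\le2\sqrt{\log k}$. The net argument over $(A,R)$ completes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:white}}]
We may replace $\sigma_*$ by independent uniform labels. This alters $o(m)$ of them, and so changes the maximum by $o(m)$. The rows of $bZ+2S_0$ are then independent copies of $\zeta=bz+2\sqrt\rho\,\nu_y$, which has mean zero and covariance $I$. We use moment matching, as in \citet{dks2017}.

Let $1+\ell$ be the density of $\zeta$ with respect to $N(0,I_n)$. For $0<b<1$ it is bounded. Its Hermite generating function is
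\[
\E e^{\ip x\zeta-\|x\|^2/2}=e^{-2\rho\|x\|^2/n}\,\E e^{2\sqrt\rho\,\ip x{\nu_y}},
\]
which depends only on $\sqrt\rho\,x$. So the component of $\ell$ of degree $j$ is proportional to $\rho^{j/2}$, and it vanishes for $j\le2$. Comparison with $\rho=n/8$ gives $\|\ell\|_{L^2}^2\le C_k\rho^3$ for $\rho\le n/8$.

Multiply $[bZ+2S_0,\,G']$ on the right by a uniform orthogonal matrix, which does not change the maximum. Let $E,E'$ be independent and uniform on $\mathcal O_p$. The likelihood ratio of the rotated matrix to $G$ has second moment
\[
\E_{E,E'}\Big(1+\E_g\big[\ell(E^Tg)\,\ell(E'^Tg)\big]\Big)^m\le\E\exp\big(m\|\ell\|_{L^2}^2\|E^TE'\|^3\big)\le\E\exp\big(C_k\alpha\rho^3\,p\|E^TE'\|_F^2\big).
\]
The first inequality holds because the correlation of components of degree $j$ is at most $\|E^TE'\|^j$, while different degrees are uncorrelated. The entries of $\sqrt p\,E^TE'$ have bounded sub-Gaussian norm, and $\alpha\rho^3\le k^{9/2}/\sqrt\alpha$. For $\alpha\ge\alpha_0(k)$ the second moment is therefore bounded. By the Cauchy--Schwarz inequality, \eqref{eq:null} transfers to the rotated matrix.
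\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:ent}}]
Let $\mathcal D_\theta$ be the Kullback--Leibler divergence of the law of $X$ from that of $G$. The same divergence given $\sigma_*$ equals $m\Lambda(\theta)$. The mutual information of $\sigma_*$ and $X$ is the difference $m\Lambda(\theta)-\mathcal D_\theta$. Hence
\[
\Ent(\sigma_*\mid X^-)\ge\Ent(\sigma_*\mid X)=m\log k-m\Lambda(\theta)+\mathcal D_\theta-o(m).
\]
By data processing, $\mathcal D_\theta$ is nondecreasing in $\theta$. It remains to show that $\mathcal D_{\theta_0}$ is of order $m$.

Choose $t<1$ with $t\rho_0>\rit$. With an independent standard Gaussian matrix $\tilde G$, form
\[
X_1=\sqrt t\,X+\sqrt{1-t}\,\tilde G,\qquad X_2=\sqrt{1-t}\,X-\sqrt t\,\tilde G .
\]
Their noise matrices are independent. Some procedure $\hat\sigma(X_1)$ has overlap at least $c_2$ with probability at least $c_2$. By \eqref{eq:signal}, we have $\|\Pi_{\hat\sigma}X_2\|_F^2=np+(1-t)\rho_0m\ov(\hat\sigma)+o(m)$. When $X$ is pure noise, this statistic is chi-squared with $np$ degrees of freedom. So some event has probability at least $c_2/2$ under the model and at most $e^{-c_3m}$ under pure noise. This gives $\mathcal D_{\theta_0}\ge c_2c_3m/2-\log2$.
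\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:merge}}]
Put $g(\A)=\Ent(\sigma_*^\A\mid X^-)-\frac{|\A|-1}n\Ent(\sigma_*\mid X^-)$. We first show that $g\ge0$.

Let $\A_1$ be the coarsest common refinement of $\A$ and $\A'$, and $\A_2$ their finest common coarsening. The labeling $\sigma^{\A_1}$ is equivalent to the pair $(\sigma^\A,\sigma^{\A'})$, and $\sigma^{\A_2}$ is a function of either member. So the entropies for $\A_1,\A_2$ sum to at most those for $\A,\A'$. Consider also the bipartite graph that joins intersecting blocks. It has $|\A|+|\A'|$ vertices, $|\A_1|$ edges and $|\A_2|$ components, so $|\A_1|+|\A_2|\ge|\A|+|\A'|$. Together these give $g(\A_1)+g(\A_2)\le g(\A)+g(\A')$.

The minimizers of $g$ are therefore closed under common refinement, and there is a unique finest one. Since $g$ is invariant under permutations of $[k]$, so is this partition. It must then consist of one block or of singletons. In both cases $g=0$, which proves $g\ge0$.

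Given $\sigma_*$, the logarithm of the posterior probability in the lemma is a difference of two functions of the form $\log\sum_{\tau\in T}\exp\big(\frac\theta{2(1+\theta)}\En_{X^-}(\tau)\big)$. Each has gradient of norm at most $\sqrt n\,\|X^-\|$. By the Poincar\'e inequality, the variance is $O(m)$. The law of this logarithm does not depend on $\sigma_*$, so its mean is $-\Ent(\sigma_*^\A\mid X^-)$. Chebyshev's inequality completes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:bal}}]
Let $r=\lfloor c_2m/k\rfloor$. In $\mathcal R$, choose disjoint pairs $(i_{sl},j_{sl})$ for $s\le n$ and $l\le r$, where $i_{sl}$ has label $s$ and $j_{sl}$ has label $k$. For $\varepsilon\in\{\pm1\}^r$, let $\sigma^\varepsilon$ be obtained from $\sigma$ by swapping the labels of every pair with $\varepsilon_l=-1$. Define
\[
\Delta(\sigma)=\Big(\sum_{\sigma(i)=s}h_i-\frac1k\sum_ih_i\Big)_{s\le n},\qquad\xi(\varepsilon)=\Big(\frac12\sum_l\varepsilon_l(h_{i_{sl}}-h_{j_{sl}})\Big)_{s\le n}.
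\]
On the support of $\lambda$ we have $\Delta(\sigma^\varepsilon)=a(\sigma)+\xi(\varepsilon)$, where $a$ depends on the pairs only through their sums. Thus $a$ is independent of $\xi$. Also $\E\|a(\sigma)\|^2\le m$ and $\xi(\varepsilon)\sim N(0,\frac r2I)$.

\emph{Step 1: the values of $a$ are spread out.} The vector $a(\sigma)-a(\tau)$ consists of the first $n$ coordinates of $\sum_ih_i(\mathbf e_{\sigma(i)}-\mathbf e_{\tau(i)})$, where $\mathbf e_s$ is the standard basis of $\R^k$. The covariance of this sum is the Laplacian of the multigraph on $[k]$ with edges $\{\sigma(i),\tau(i)\}$. Let $\A$ be the partition into connected components, so that $\sigma^\A=\tau^\A$.

Delete one vertex from each component, including the vertex $k$. By the matrix-tree theorem, the remaining principal minor is at least $1$. Hence $\Pr(\|a(\sigma)-a(\tau)\|_\infty\le\eta)\le\eta^{k-|\A|}$. Summing over $\A$ and using \eqref{eq:coll},
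\[
\E\,\lambda^{\otimes2}\{\|a(\sigma)-a(\tau)\|_\infty\le\eta\}\le C_k\eta^n .
\]
By Markov's inequality, w.h.p.\ this mass is at most $m\eta^n$, and $\lambda\{\|a\|^2\le m\log m\}\ge1/2$.

Tile $\R^n$ by cubes of side $\eta$. Let $U$ be the union of those that contain some $a(\sigma)$ with $\|a(\sigma)\|^2\le m\log m$. By the Cauchy--Schwarz inequality, there are at least $1/(4m\eta^n)$ such cubes. So $U$ has volume at least $1/(4m)$. The density of $N(0,\frac r2I)$ on $U$ is at least a negative power of $m$. Therefore $\pi:=\Pr(-\xi(\varepsilon)\in U\mid a)\ge m^{-C_1}$.

\emph{Step 2: some swap hits $U$.} Fix $\lceil m^{C_1+1}\rceil$ sign vectors whose pairwise inner products are at most $r^{2/3}$ in absolute value. A random choice shows that they exist. The corresponding vectors $\xi(\varepsilon)$ have pairwise scalar correlations of size at most $r^{-1/3}$. By hypercontractivity, two of them both lie in $-U$ with probability at most
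\[
\pi^{2/(1+r^{-1/3})}=(1+o(1))\pi^2 .
\]
The expected number in $-U$ is at least $m$. By Chebyshev's inequality, w.h.p.\ at least one lies there. So $\|\Delta(\sigma^\varepsilon)\|_\infty\le\eta$ for some $\sigma$ in the support and some $\varepsilon$. Finally,
\[
\|\Pi_{\sigma^\varepsilon}h\|^2=\frac km\Big(\sum_{s\le n}\Delta_s^2+\Big(\sum_{s\le n}\Delta_s\Big)^2\Big)\le\frac{k^3\eta^2}m\le\eta^2 .\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:feas}}]
Let $\mathcal V$ be the span of the indicators of the true clusters. The compression of $K_0$ to $\mathcal V^\perp$ is a white Wishart matrix. Let $\Theta$ be the projection onto its top $r=\lfloor\sqrt m\rfloor$ eigenvectors. Their eigenvalues are all $\lambda_++o(1)$. The range of $\Theta$ is a uniform subspace of $\mathcal V^\perp$. By concentration on the sphere and a union bound, all entries of $\frac mr\Theta-I$ are uniformly $o(1)$. Set
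\[
D=\operatorname{diag}\Big(\sqrt{1-u_i^2}\Big),\qquad Y_0=uu^T+\frac mrD\Theta D .
\]

\emph{Feasibility.} Both $Y_0$ and $PY_0P$ have diagonal entries $1+o(1)$ and off-diagonal entries $u_iu_j+o(1)$. Take $\tau\to0$ slowly enough that the diagonal of $(1-\tau)PY_0P$ lies in $[1-2\tau,1-\tau/2]$. For a diagonal matrix $D'$, we have $(PD'P)_{ii}=(1-2/m)D'_{ii}+\tr D'/m^2$. So there is a diagonal $D'\succeq0$, with entries $O(\tau)$, such that $\bar Y=(1-\tau)PY_0P+PD'P$ has unit diagonal. Its other entries are at least $-\epsilon^2-o(1)\ge-1/n$. Thus $\bar Y$ is feasible, and $\ip{K_0}{\bar Y}\ge(1-\tau)\ip{K_0}{Y_0}$.

\emph{Value.} Let $\Xi=\lambda_+I-K_0$, with positive and negative parts $\Xi_+$ and $\Xi_-$. We have $\ip\Xi\Theta=o(r)$. By interlacing, $\Xi_-$ has at most $k$ eigenvalues that are not $o(1)$, and these are $O(1)$. Hence $\ip{\Xi_+}\Theta=o(r)$. Since $\|\Xi_+\|\le\lambda_+$ and $\|I-D\|\le\epsilon^2$,
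\[
\ip\Xi{D\Theta D}\le\|\Xi_+^{1/2}D\Theta\|_F^2\le2\ip{\Xi_+}\Theta+2\lambda_+\|(I-D)\Theta\|_F^2\le2\lambda_+\epsilon^4r+o(r).
\]
Substituting this in $\ip{K_0}{Y_0}=\lambda_+\tr Y_0-u^T\Xi u-\frac mr\ip\Xi{D\Theta D}$ proves the lemma.
\end{proof}

\end{document}
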